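# Contraction and Selection in Incentive Constrained Problems with a Drifting Fundamental

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of an incentive constrained dynamic program is the largest fixed point of an operator which need not be a contraction, and which may have many fixed points. We consider bounded discounted problems in which some action is always incentive compatible. We let a parameter that relaxes the constraint at a uniform rate follow a random walk, with integrable steps whose density has bounded variation. However small the steps, the operator is then a contraction in a Lévy metric, and has a single fixed point. If the transitions of the state are dominated by a finite measure, the value converges, as the steps vanish, to a fixed point of the problem without drift. This need not be the largest one. When the state is a finite exogenous reversible chain and the steps are symmetric, it is a fixed point that maximises a potential.

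We apply the results to the common resource game with linear technology, utility $c^\alpha$, and productivity driven by a symmetric walk. Let $\alpha>1/2$, and let the number of players exceed a bound that depends only on $\alpha$ and on the lowest discounted productivity. Then, for every positive step size, no subgame perfect equilibrium gives the players on average more than twice the payoff from immediate exhaustion. Without drift, the first best is an equilibrium whenever its value is large enough. The exponent $1/2$ is sharp.

## 1 Introduction

A plan that nobody can enforce has to be worth continuing at every date. The search for the best such plan is a dynamic program with a lower bound on each continuation value. Rustichini [14] showed that, when the bound applies to the objective itself, the problem can be solved on its original state space. The value is the largest fixed point of a constrained Bellman operator, and it is the limit of iterations from above and of finite horizon truncations.

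He also noted the price of the method. The operator is not a contraction, and its fixed point is not unique. A low value tomorrow makes the constraint hard to meet today, and so confirms itself. This raises two questions. Can uniqueness be recovered without assuming convexity? And does the largest fixed point still approximate the value when the environment is only approximately stationary?

We answer both by letting one parameter, the *fundamental*, follow a publicly observed random walk with steps of size $\sigma$. We assume that utility is bounded and discounted, that some action is always incentive compatible, that a higher fundamental relaxes the constraint at a uniform rate and does not lower utility, and that the steps have a regular density. There are three general results.

1. For every $\sigma>0$ the constrained operator is a contraction (theorem 3.2). The metric measures a shift in the fundamental together with a shift in value. The state may be controlled, and its motion may be deterministic.
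2. If the transitions of the state are dominated by a finite measure, the value has a limit as $\sigma\to0$, reached at rate $\sqrt\sigma$ (theorem 4.2). The limit is a fixed point of the operator without drift.
3. If the state is a finite exogenous reversible chain and the steps are symmetric, the limit maximises a potential, whatever the distribution of the steps (theorem 4.6).

No refinement is involved: for each $\sigma$ we take the best incentive compatible plan. Yet the limit can lie far below the largest fixed point. With a single state and symmetric steps this happens, apart from degenerate cases, exactly when the value without drift is somewhere discontinuous in the fundamental (corollary 4.9).

Slow drift should not be confused with a small probability of breakdown. The latter changes every continuation value by a small amount. A symmetric walk which starts at a threshold crosses it with probability one half, whatever the size of its steps. Plans next to the threshold therefore fail, the threshold moves, and the argument repeats.

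Several earlier ideas enter the analysis. Marcet and Marimon [10] and Pavoni, Sleet and Messner [13] obtain contractions on a state space enlarged by multipliers. These give the value of the original problem when there is no duality gap, which cannot be presumed here. The use of a random walk and a translation argument to obtain uniqueness comes from the work on coordination games of Frankel and Pauzner [8] and Burdzy, Frankel and Pauzner [4]. In static global games, Frankel, Morris and Pauzner [7] prove limit uniqueness and selection by a potential, and Mathevet [11] gives a contraction argument. Chassang [5] studies cooperation in dynamic global games with exit. McAdams [12] studies stochastically evolving partnerships, and the illustration in section 2.3 is close to his model.

The area rule is known for monotone recursions that are averaged over space: see Wang, Kot and Neubert [15] in ecology, and Kudekar, Richardson and Urbanke [9] and Yedla *et al.* [16] in coding theory. We borrow the form of the potential and its alternating maximisation from [9], and the truncation in lemma 4.3 resembles a device in [16]. To our knowledge the new elements are the contraction theorem for constrained dynamic programs, the limit theorem, which needs no potential, the identification of the limit value with a potential maximiser, and the following application.

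### 1.1 An example: the commons with drifting productivity

The leading example in [14] is the game of joint exploitation of Benhabib and Rustichini [2]. Take twelve players with utility $c^{2/3}$ and discount factor $\delta$. What they leave unconsumed is multiplied by $R$. Let $b=\delta R^{2/3}$.

If $R$ is constant and $b$ is close to one, the first best is an equilibrium. Its value, relative to that of consuming everything at once, tends to infinity as $b$ tends to one.

Now let $R$ be a continuous nondecreasing function of a Gaussian random walk, with $\sup b<1$. Suppose that $b\le0.98$ at some value of the walk, however remote. Then no subgame perfect equilibrium yields on average more than twice the payoff from immediate exhaustion. This holds for every positive variance of the steps, and however close to one the current $b$ may be. Section 5 gives the proof, and shows that with utility $c^\alpha$, $\alpha\le1/2$, there is no such collapse.

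## 2 The incentive constrained problem with drift

The *state space* $S$ and the *action set* $A$ are compact metric spaces. The feasible pairs $x=(s,a)$ form a closed set $X\subseteq S\times A$, with nonempty sections $G(s)$. The next state is drawn from $q(\cdot|x)$. The *fundamental* $\theta\in\mathbf R$ moves according to

$$\theta_{t+1}=\theta_t+\sigma\varepsilon_{t+1},\qquad\sigma\ge0,$$

where the steps are identically distributed, and each is independent of the past and of the draw of the state.

Utilities lie in an interval $[0,M]$. Preferences are given by an *aggregator* $W:\mathbf R\times X\times[0,M]\to[0,M]$. The constraint is given by a *floor* $m:\mathbf R\times X\to[-\infty,+\infty]$, the least continuation value that supports the action.

A *plan* assigns a feasible action to each history, in a Borel way. Its utility is the solution of

$$U_t=W(\theta_t,x_t,E_tU_{t+1})$$

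with values in $[0,M]$. This solution exists and is unique under (A.2) below.

**Definition 2.1** *A plan is incentive compatible if $E_tU_{t+1}\ge m(\theta_t,x_t)$ after every history. The supremum of $U_0$ over such plans, starting from $(\theta,s)$, is $J^\sigma(\theta,s)$. The problem with $\sigma=0$ is called frozen, and its value is denoted $J^*$.*

Unless we say otherwise, functions $v$ on $S$ and $J$ on $\mathbf R\times S$ are Borel, with values in $[0,M]$. We write $J(\theta)$ for $J(\theta,\cdot)$, and $J(\theta-)$ for the left limit. Inequalities hold pointwise. Let $qv(x)\equiv\int v\,dq(\cdot|x)$, and define

$$(T_\theta v)(s)\equiv\sup\{W(\theta,x,qv(x)) : x=(s,a)\in X,\ qv(x)\ge m(\theta,x)\},\tag{2.1}$$

$$K_\sigma J(\theta)\equiv E\,J(\theta+\sigma\varepsilon),\qquad \mathcal T_\sigma J(\theta)\equiv T_\theta K_\sigma J(\theta).\tag{2.2}$$

### 2.1 Assumptions and existence of a solution

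**Assumption 2.2** (A.1) *$W$ is continuous, $m$ is lower semicontinuous, and $q$ is weakly continuous.*

**Assumption 2.3** (A.2) *For some $\beta\in(0,1)$, $\ 0\le W(\theta,x,y')-W(\theta,x,y)\le\beta(y'-y)$ whenever $y\le y'$.*

**Assumption 2.4** (A.3) *For every $(\theta,s)$ there is $a\in G(s)$ with $m(\theta,s,a)\le0$.*

**Assumption 2.5** (A.4) *$W$ is nondecreasing in $\theta$, and $m(\theta+h,x)\le m(\theta,x)-h$ for all $h\ge0$.*

**Assumption 2.6** (A.5) *$E|\varepsilon|<\infty$, and $\varepsilon$ has a density $f$ with $\int|f(z+t)-f(z)|\,dz\le\ell|t|$ for some $\ell$ and all $t$.*

The first lemma is Rustichini's theorem in the present setting. We recall the argument.

**Lemma 2.7** *Assume (A.1) to (A.3), and let $\sigma\ge0$. The operator $\mathcal T_\sigma$ is monotone and preserves upper semicontinuity. The iterates $\mathcal T_\sigma^jM$ decrease to $J^\sigma$, which is a fixed point and is attained by a stationary plan. If $J\le\mathcal T_\sigma J$, then $J\le J^\sigma$.*

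**Proof.** Monotonicity is clear. Let $w_J(\theta,x)$ equal $W(\theta,x,qK_\sigma J(\theta)(x))$ if the constraint holds, and $-\infty$ otherwise. If $J$ is upper semicontinuous, so is $w_J$. Its maximum over $G(s)$ is then upper semicontinuous, and is attained by a Borel selection ([3], proposition 7.33). By (A.3) the maximum lies in $[0,M]$.

The functions $J_j\equiv\mathcal T_\sigma^jM$ decrease to some $J_\infty$, and $w_{J_j}$ decreases to $w_{J_\infty}$. Maximum and limit commute for a decreasing sequence of upper semicontinuous functions on a compact set, so $J_\infty=\mathcal T_\sigma J_\infty$. A maximising selection defines a plan with utility $J_\infty(\theta_t,s_t)$, and this plan is incentive compatible.

Conversely, induction on $j$ shows that every incentive compatible plan has $U_t\le J_j(\theta_t,s_t)$. The same induction shows that $J\le J_j$ whenever $J\le\mathcal T_\sigma J$. ∎

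When $\sigma=0$ the operator acts separately on each $\theta$, so $v\le T_\theta v$ implies $v\le J^*(\theta)$.

### 2.2 Discussion of the assumptions

The basic case is $W=u(x)+\beta y$, with the constraint $W\ge D(x)-\theta$. Here $D$ is the value of defection, $\theta$ is a penalty on it, and $m=(D-\theta-u)/\beta$. Setting $D=-\infty$ for an action that needs no incentives, such as reversion to a bad equilibrium, gives (A.3).

Two differences from [14] should be noted. That paper allows unbounded utilities and empty constraint sets, and we do not. Also, its operator compares $D$ with the current value $J(s)$, while (2.1) tests the value generated by the action. Our uniqueness result concerns the form (2.1).

In (A.4) any slope $\kappa>0$ may replace the slope one, by a change in the units of $\theta$ and $\sigma$. The assumption implies that an action with a finite floor is excluded for very low $\theta$, and needs no incentives for very high $\theta$. Corollary 4.5 shows that the second region plays no part in the limit. Assumption (A.5) holds for every density of bounded variation with a finite mean, for instance the normal and the uniform.

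### 2.3 A partnership with irreversible breakdown

A two-action problem shows what is at stake. The set $S$ is a single point. Dissolving a partnership gives $0$ and is always allowed. Continuing gives $u+\beta y$, with $u>0$, and is allowed if $u+\beta y\ge D-\theta$. Let $M=u/(1-\beta)$. In the frozen problem the partnership survives if and only if

$$D-\theta\le M.$$

Now let $\sigma>0$, with symmetric steps. Define $\hat\theta$ by $D-\hat\theta=\sqrt{1-\beta}\,M$. Let $J$ be the utility of continuing until the fundamental first falls below $\hat\theta$.

By Sparre Andersen's theorem ([6], section XII.7), a symmetric walk with a density stays above its starting point for $t$ periods with probability $\binom{2t}{t}4^{-t}$. Hence

$$J(\hat\theta)=u\sum_{t\ge0}\binom{2t}{t}\Big(\frac\beta4\Big)^t=\frac u{\sqrt{1-\beta}}=D-\hat\theta.$$

Since $J$ is nondecreasing, $u+\beta K_\sigma J(\theta)\ge D-\theta$ exactly when $\theta\ge\hat\theta$. So $J$ is a fixed point, and by theorem 3.2 below it is the value. For every $\sigma>0$, the partnership can be continued if and only if

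$$D-\theta\le\sqrt{1-\beta}\,M.\tag{2.3}$$

With $\beta=0.99$, the largest temptation that can be resisted falls by a factor of ten.

## 3 The contraction property

Throughout this section (A.1) to (A.5) hold, and $\sigma>0$.

### 3.1 The operator $\mathcal T_\sigma$

**Definition 3.1** *For $h\ge0$, write $J\preceq_hJ'$ if $J(\theta)\le J'(\theta+h)+\beta h$ for every $\theta$. Let $\mathcal M$ be the set of upper semicontinuous functions $J$ that are nondecreasing in $\theta$. For $J,J'\in\mathcal M$, let*

$$d(J,J')\equiv\inf\{h\ge0: J\preceq_hJ'\text{ and }J'\preceq_hJ\}.$$

Elements of $\mathcal M$ are right continuous in $\theta$. So the infimum is attained, and $d$ is a metric. Any two functions satisfy $J\preceq_{M/\beta}J'$. If $d(J_j,J)\to0$, then

$$J(\theta-)\le\liminf_jJ_j(\theta)\le\limsup_jJ_j(\theta)\le J(\theta).\tag{3.1}$$

The metric is complete. Indeed, suppose $d(J_j,J_{j+1})\le2^{-j}$. The functions $J_j(\cdot+2^{1-j})+\beta2^{1-j}$ decrease to some $J\in\mathcal M$, and $d(J_j,J)\le2^{1-j}$.

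Define

$$L\equiv\frac{M\ell}\sigma,\qquad\rho\equiv\frac{\beta+L}{1+L}<1.$$

By (A.5), every $J$ satisfies

$$|K_\sigma J(\theta)-K_\sigma J(\theta')|\le L|\theta-\theta'|.\tag{3.2}$$

**Theorem 3.2** *Assume (A.1) to (A.5), and let $\sigma>0$. Then*

1. *$\mathcal T_\sigma$ maps $\mathcal M$ into itself, and $d(\mathcal T_\sigma J,\mathcal T_\sigma J')\le\rho\,d(J,J')$;*
2. *$J^\sigma\in\mathcal M$, and $d(\mathcal T_\sigma^jJ,J^\sigma)\le\rho^jM/\beta$ for every $J\in\mathcal M$;*
3. *every Borel $J$ with $\mathcal T_\sigma J\le J$ satisfies $J\ge J^\sigma$, and $J^\sigma$ is the only Borel fixed point.*

The proof rests on two lemmata. The first takes the place of Blackwell's discounting condition. It says that a loss in continuation value is discounted, provided that the fundamental rises enough to keep the same actions available.

**Lemma 3.3** *If $qv\le qv'+c$ and $0\le c\le h$, then $T_\theta v\le T_{\theta+h}v'+\beta c$.*

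**Proof.** Suppose $qv(x)\ge m(\theta,x)$. Then $qv'(x)\ge m(\theta,x)-h\ge m(\theta+h,x)$, so $x$ is allowed in the problem defining $T_{\theta+h}v'$. By (A.2) and (A.4), $W(\theta,x,qv(x))\le W(\theta+h,x,qv'(x))+\beta c$. ∎

**Lemma 3.4** *For Borel $J$ and $J'$, monotone or not, $J\preceq_hJ'$ implies $\mathcal T_\sigma J\preceq_{\rho h}\mathcal T_\sigma J'$.*

**Proof.** We have

$$\begin{aligned}K_\sigma J(\theta)&\le K_\sigma J'(\theta+h)+\beta h\\&\le K_\sigma J'(\theta+\rho h)+\beta h+L(1-\rho)h\\&=K_\sigma J'(\theta+\rho h)+\rho h.\end{aligned}$$

The first line averages the hypothesis, the second is (3.2), and the third is the definition of $\rho$. Now apply lemma 3.3, with both constants equal to $\rho h$. ∎

**Proof of theorem 3.2.** Lemma 3.3 with $c=0$ shows that $\mathcal T_\sigma$ preserves monotonicity in $\theta$; this is true of $\mathcal T_0$ as well. Claims 1 and 2 then follow from lemmata 2.7 and 3.4.

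Suppose $\mathcal T_\sigma J\le J$, and let $h_j=\rho^jM/\beta$. Lemma 3.4 gives $J^\sigma\preceq_{h_j}J$ for every $j$, by induction. By (3.2), $K_\sigma J^\sigma\le K_\sigma J+(L+\beta)h_j$, and so $K_\sigma J^\sigma\le K_\sigma J$. Therefore $J^\sigma=\mathcal T_\sigma J^\sigma\le\mathcal T_\sigma J\le J$. For a fixed point, lemma 2.7 gives the reverse inequality. ∎

### 3.2 Approximate solutions

The modulus $\rho$ tends to one as $\sigma\to0$. The next estimate does not deteriorate in this way. We write $\wedge$ and $\vee$ for minimum and maximum.

**Lemma 3.5** *Let $c\ge0$, $h=c/(1-\beta)$ and $\theta_1\in\mathbf R\cup\{+\infty\}$.*

*(i) Suppose $\psi(\theta)\le T_{(\theta\wedge\theta_1)+c}K_\sigma\psi(\theta)+\beta c$ for all $\theta$. Then $\chi(\theta)\equiv(\psi(\theta-h)-\beta h)^+$ satisfies*

$$\chi(\theta)\le T_{\theta\wedge(\theta_1+h)}K_\sigma\chi(\theta)\quad\text{for all }\theta,\tag{3.3}$$

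*and $\psi\preceq_hJ^\sigma$.*

*(ii) Suppose $T_{\theta-c}K_\sigma\psi(\theta)\le\psi(\theta)+\beta c$ for all $\theta$. Then $J^\sigma\preceq_h\psi$.*

**Proof.** Note that $c+\beta h=h$.

(i) We have $K_\sigma\psi(\theta)\le K_\sigma\chi(\theta+h)+\beta h$. The hypothesis and lemma 3.3 give

$$\psi(\theta)\le T_{(\theta\wedge\theta_1)+h}K_\sigma\chi(\theta+h)+\beta h,$$

and (3.3) follows. Hence $\chi\le\mathcal T_\sigma\chi$, and $\chi\le J^\sigma$ by lemma 2.7.

(ii) Let $\chi(\theta)\equiv(\psi(\theta+h)+\beta h)\wedge M$. Lemma 3.3 and then the hypothesis give

$$\mathcal T_\sigma\chi(\theta)\le T_{\theta+h-c}K_\sigma\psi(\theta+h)+\beta^2h\le\psi(\theta+h)+\beta h.$$

So $\mathcal T_\sigma\chi\le\chi$, and $J^\sigma\le\chi$ by theorem 3.2. ∎

One consequence is that the fundamental need not be an exact random walk. Add to its law of motion a Borel function of $\theta$ bounded in absolute value by $\zeta$, for instance a mean reverting term. By (3.2), continuation values change by at most $c=L\zeta$. By lemma 3.3, every Borel solution of the new Bellman equation satisfies both hypotheses of lemma 3.5, with $\theta_1=+\infty$. A term with $\zeta=o(\sigma)$ therefore leaves the limits of section 4 unchanged.

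### 3.3 Several players

The argument also applies to the set operator of Abreu, Pearce and Stacchetti [1]. Consider a game with $n$ players, finitely many states and actions, and a finite public signal that determines the next state. The discount factor is $\beta$, and period payoffs lie in $[0,(1-\beta)M]$. A status quo payoff $v_0(s)\in[0,M]^n$ is always available.

Let $V=(V(s))_s$ be a family of nonempty compact convex subsets of $[0,M]^n$. Consider the payoffs generated at $s$ by an action profile and continuation payoffs in $V$, such that no deviation gains more than $2\theta$. Let $\mathbf B_\theta V(s)$ be the closed convex hull of these payoffs and $v_0(s)$. Let $K_\sigma$ act on sets by averaging their support functions.

**Proposition 3.6** *Under (A.5), for $\sigma>0$, the equation $V(\theta)=\mathbf B_\theta K_\sigma V(\theta)$ has at most one solution with Borel support functions.*

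**Proof.** Read $V\le V'+c$ as saying that every point of $V(s)$ is within $c$ of $V'(s)$ in the maximum norm. This is the same as the corresponding inequality between support functions, in all directions of unit $\ell^1$ norm. So (3.2) holds.

Moving continuation payoffs by $c$ moves payoffs by at most $\beta c$, and gains from deviation by at most $2\beta c$. So $V\le V'+c$ and $c\le h$ imply $\mathbf B_\theta V\le\mathbf B_{\theta+h}V'+\beta c$. The proofs of lemma 3.4 and of claim 3 in theorem 3.2 now show that any two solutions have $K_\sigma V=K_\sigma V'$. They are therefore equal. ∎

## 4 Vanishing drift

### 4.1 Existence of the limit

We add one assumption. It holds if $S$ is finite, or if the transitions have uniformly bounded densities with respect to a finite measure.

**Assumption 4.1** (A.6) *There is a finite measure $\nu$ on $S$ with $q(\cdot|x)\le\nu$ for every $x$.*

**Theorem 4.2** *Assume (A.1) to (A.6), and let $C\equiv2M\nu(S)E|\varepsilon|$. There is $J^\flat\in\mathcal M$ such that*

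1. *$d(J^\sigma,J^\flat)\le2\sqrt{C\sigma}/(1-\beta)$ for every $\sigma>0$;*
2. *$J^\flat(\theta)=T_\theta J^\flat(\theta)$ for every $\theta$; in particular $J^\flat\le J^*$.*

Claim 1 follows from the next lemma and the completeness of $\mathcal M$. Claim 2 is lemma 4.4.

**Lemma 4.3** *If $0<\sigma'\le\sigma$, then $d(J^\sigma,J^{\sigma'})\le2\sqrt{C\sigma}/(1-\beta)$.*

**Proof.** The idea is to cut $J^\sigma$ at a point where it is nearly flat, and to compress what remains. Write $J=J^\sigma$, $c=\sqrt{C\sigma}$ and $h=c/(1-\beta)$. Let

$$\omega(\theta)\equiv\int_SE\big[J(\theta+\sigma|\varepsilon|,s)-J(\theta-\sigma|\varepsilon|,s)\big]\,\nu(ds).$$

Since $J$ is nondecreasing and bounded by $M$, $\int\omega(\theta)\,d\theta\le C\sigma=c^2$. So every interval of length $c$ contains a point $\theta_1$ with $\omega(\theta_1)\le c$. For such a point, define

$$\tau(\theta)\equiv\theta_1+\frac\sigma{\sigma'}(\theta-\theta_1).$$

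First let $\psi(\theta)\equiv J(\tau(\theta)\wedge\theta_1)$. Put $t=\tau(\theta)\wedge\theta_1$, and note that $t\le\theta\wedge\theta_1$. Then

$$\begin{aligned}K_{\sigma'}\psi(\theta)&=E\,J\big((\tau(\theta)+\sigma\varepsilon)\wedge\theta_1\big)\\&\ge E\,J\big((t+\sigma\varepsilon)\wedge\theta_1\big)\\&\ge K_\sigma J(t)-E\big[J(\theta_1+\sigma|\varepsilon|)-J(\theta_1)\big].\end{aligned}$$

The equality follows from the definition of $\tau$. The inequalities follow from the monotonicity of $J$, together with $t\le\tau(\theta)$ and $t\le\theta_1$ respectively. By (A.6), $qK_\sigma J(t)\le qK_{\sigma'}\psi(\theta)+c$. Since $\psi(\theta)=T_tK_\sigma J(t)$, lemma 3.3 gives

$$\psi(\theta)\le T_{(\theta\wedge\theta_1)+c}K_{\sigma'}\psi(\theta)+\beta c.\tag{4.1}$$

Lemma 3.5(i) now yields $J(\theta_1)\le J^{\sigma'}(\theta_1+h)+\beta h$. For a given $\theta$, choose $\theta_1\in[\theta,\theta+c]$. We obtain $J\preceq_{2h}J^{\sigma'}$.

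Next let $\psi(\theta)\equiv J(\tau(\theta)\vee\theta_1)$, and put $t=\tau(\theta)\vee\theta_1\ge\theta$. In the same way,

$$K_{\sigma'}\psi(\theta)\le K_\sigma J(t)+E\big[J(\theta_1)-J(\theta_1-\sigma|\varepsilon|)\big].$$

So $T_{\theta-c}K_{\sigma'}\psi(\theta)\le\psi(\theta)+\beta c$, and lemma 3.5(ii) yields $J^{\sigma'}(\theta_1-h)\le J(\theta_1)+\beta h$. Choosing $\theta_1\in[\theta+h,\theta+h+c]$ gives $J^{\sigma'}\preceq_{2h}J$. ∎

**Lemma 4.4** *$J^\flat=\mathcal T_0J^\flat$.*

**Proof.** Fix $\theta$ and $\eta>0$. By claim 1, both $J^\sigma(\theta+\eta)$ and $K_\sigma J^\sigma(\theta+\eta)$ lie between $J^\flat(\theta)-e$ and $J^\flat(\theta+2\eta)+e$, for a number $e$ that tends to zero with $\sigma$. When $e\le\eta$, lemma 3.3 gives

$$T_\theta J^\flat(\theta)\le J^\sigma(\theta+\eta)+e\le J^\flat(\theta+2\eta)+2e,$$

$$J^\flat(\theta)\le J^\sigma(\theta+\eta)+e\le T_{\theta+2\eta}J^\flat(\theta+2\eta)+2e.$$

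Let $\sigma\to0$, and then $\eta\to0$. Both $J^\flat$ and $\mathcal T_0J^\flat$ belong to $\mathcal M$, so they are right continuous, and the claim follows. ∎

The cut in lemma 4.3 discards everything to the right of $\theta_1$. This has a useful consequence.

**Corollary 4.5** *Consider a second problem, with the same $S$, $M$ and steps, which need only satisfy (A.1) to (A.3). Suppose that for some $\bar\theta$ its operators satisfy $\widetilde T_\theta\ge T_{\theta\wedge\bar\theta}$ for every $\theta$. Then its value satisfies*

$$\liminf_{\sigma\to0}\widetilde J^\sigma(\bar\theta)\ge J^\flat(\bar\theta-).$$

**Proof.** Fix $\theta_0<\bar\theta$. Use (4.1) with $\sigma'=\sigma$ and $\theta_1\in[\theta_0,\theta_0+c]$. For small $\sigma$ we have $\theta_1+h\le\bar\theta$. By (3.3) and lemma 2.7, $\chi\le\widetilde J^\sigma$. Finally, $\chi(\bar\theta)\ge J^\sigma(\theta_0)-\beta h$. Let $\sigma\to0$, use (3.1), and let $\theta_0\uparrow\bar\theta$. ∎

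### 4.2 The selected fixed point

In this subsection $S$ is finite and the state is exogenous: $q(s'|s,a)=P(s,s')$. We suppose that $P$ is *reversible*, that is, $\pi_sP(s,s')=\pi_{s'}P(s',s)$ for some positive weights $\pi$. Let $\langle v,v'\rangle\equiv\sum_s\pi_sv_sv'_s$.

The aggregator may discount at a rate that depends on the action. For this reason even a single state accommodates irreversible exit, as in section 2.3, and homogeneous models of accumulation, as in section 5.

Define

$$\varphi(\theta,s,y)\equiv\max\{W(\theta,s,a,y):a\in G(s),\ m(\theta,s,a)\le y\}.$$

Then $T_\theta v(s)=\varphi(\theta,s,Pv(s))$. The function $\varphi$ is upper semicontinuous and nondecreasing in $\theta$ and $y$, hence right continuous in each. The *potential* is

$$\Psi_\theta(v)\equiv\sum_s\pi_s\int_0^{Pv(s)}\varphi(\theta,s,y)\,dy-\tfrac12\langle v,Pv\rangle.$$

**Theorem 4.6** *Assume (A.1) to (A.5). Let the state be a finite exogenous reversible chain, and let $f$ be symmetric. Then, for every $\theta$, $J^\flat(\theta)$ maximises $\Psi_\theta$ among the fixed points of $T_\theta$, and it is the largest fixed point that does so. With a single state, $J^\flat(\theta)$ is the largest maximiser over $v\in[0,M]$ of the area*

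$$\Psi_\theta(v)=\int_0^v\big(\varphi(\theta,y)-y\big)\,dy.\tag{4.2}$$

In the example of section 2.3, when $u<D-\theta\le M$, the area between the fixed points $0$ and $M$ is $\big((1-\beta)M^2-(D-\theta)^2\big)/(2\beta)$. This agrees with (2.3).

The proof uses a second form of the potential. Let

$$\Gamma_\theta(v)\equiv\sum_s\pi_s\int_0^M\big(v_s-\varphi(\theta,s,y)\big)^+dy,\qquad\Pi_\theta(v)\equiv\tfrac12\langle v,Pv\rangle-\Gamma_\theta(v).$$

Since $\varphi$ is nondecreasing in $y$, all $v,w\in[0,M]^S$ satisfy

$$\langle v,Pw\rangle-\Gamma_\theta(v)\le\sum_s\pi_s\int_0^{Pw(s)}\varphi(\theta,s,y)\,dy,\quad\text{with equality if }v=T_\theta w.\tag{4.3}$$

In particular $\Pi_\theta=\Psi_\theta$ at fixed points. The first claim of the theorem therefore follows from lemma 4.4 and the two lemmata below.

For the second claim, note that every maximiser $v$ of (4.2) is a fixed point. If $\varphi(\theta,v)>v$, a small increase of $v$ would raise the area. If $\varphi(\theta,v)<v$, a small decrease would.

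**Lemma 4.7** *$J^\flat(\theta)$ maximises $\Pi_\theta$ on $[0,M]^S$.*

**Proof.** Fix $\sigma>0$, a compact interval $I$, and $v\in[0,M]^S$. For bounded functions $\xi,\xi':\mathbf R\to\mathbf R^S$, one of which vanishes outside $I$, let

$$[\xi,\xi']\equiv\int_{\mathbf R}\langle\xi(\theta),PK_\sigma\xi'(\theta)\rangle\,d\theta.$$

This form is symmetric, because $P$ is reversible and $f$ is symmetric. For functions $J=J^\sigma+\xi$ and $J'=J^\sigma+\xi'$ that equal $J^\sigma$ outside $I$, define

$$\mathcal E(J,J')\equiv[\xi,\xi']+[\xi,J^\sigma]+[\xi',J^\sigma]-\int_I\big(\Gamma_\theta(J(\theta))+\Gamma_\theta(J'(\theta))\big)\,d\theta.$$

Then $\mathcal E$ is symmetric. Up to terms that do not involve $J$, it equals

$$\int_I\big(\langle J(\theta),PK_\sigma J'(\theta)\rangle-\Gamma_\theta(J(\theta))\big)\,d\theta.$$

By (4.3), it is maximised in $J$ by taking $J=\mathcal T_\sigma J'$ on $I$.

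On $I$, let $J_0=v$ and $J_{j+1}=\mathcal T_\sigma J_j$. Outside $I$, let all these functions equal $J^\sigma$. By symmetry and the maximising property,

$$\mathcal E(J_0,J_0)\le\mathcal E(J_1,J_0)\le\mathcal E(J_2,J_1)\le\cdots.$$

With $h_j=\rho^jM/\beta$, induction gives

$$J^\sigma(\theta-h_j)-\beta h_j\le J_j(\theta)\le J^\sigma(\theta+h_j)+\beta h_j.$$

The inductive step is lemma 3.4 for $\theta\in I$, and the monotonicity of $J^\sigma$ for $\theta\notin I$. So $J_j\to J^\sigma$ almost everywhere, and

$$\mathcal E(J_0,J_0)\le\mathcal E(J^\sigma,J^\sigma).\tag{4.4}$$

Now let $\sigma\to0$. By (3.1), $J^\sigma\to J^\flat$ almost everywhere. Hence $\xi_\sigma\equiv(v-J^\sigma)1_I$ and $K_\sigma\xi_\sigma$ both converge in $L^1$ to $(v-J^\flat)1_I$. In the limit, (4.4) becomes

$$\int_I\Pi_\theta(v)\,d\theta\le\int_I\Pi_\theta(J^\flat(\theta))\,d\theta.$$

Both integrands are right continuous and $I$ is arbitrary, so the inequality holds at every $\theta$. ∎

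**Lemma 4.8** *If $v=T_\theta v$ and $v$ maximises $\Pi_\theta$, then $v\le J^\flat(\theta)$.*

**Proof.** Take $\theta'>\theta$ and $v'=J^\flat(\theta')$. For each $s$ with $v_s>v'_s$, let $g_s$ and $\tilde g_s$ be the functions $\varphi(\theta,s,\cdot)$ and $\varphi(\theta',s,\cdot)$, with their values truncated to the interval $[v'_s,v_s]$. Then

$$\begin{aligned}0&\ge\Pi_\theta(v\wedge v')-\Pi_\theta(v)+\Pi_{\theta'}(v\vee v')-\Pi_{\theta'}(v')\\&=\big\langle(v-v')^+,P(v'-v)^+\big\rangle+\sum_{s:\,v_s>v'_s}\pi_s\int_0^M(\tilde g_s-g_s)\,dy.\end{aligned}$$

The inequality holds because $v$ and $v'$ are maximisers, and the equality follows from the definition of $\Pi$. Every term in the last line is nonnegative, and $\tilde g_s\ge g_s$. So $\tilde g_s=g_s$ almost everywhere, and by right continuity on all of $[0,M)$.

For $0<c\le\theta'-\theta$ and $y+c\le M$, lemma 3.3 now gives

$$g_s(y+c)\le\tilde g_s(y)+\beta c=g_s(y)+\beta c.$$

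Thus $g_s$ is nondecreasing, with Lipschitz constant $\beta$. Since $v$ and $v'$ are fixed points, $g_s(Pv(s))=v_s$ and $g_s(Pv'(s))=v'_s$. Hence

$$v_s-v'_s\le\beta\max_{s'}(v_{s'}-v'_{s'})^+$$

for every $s$, which implies $v\le v'$. Let $\theta'\downarrow\theta$. ∎

The next corollary links the failure of robustness to discontinuity of the frozen value.

**Corollary 4.9** *Assume (A.1) to (A.6).*

*(i) If $\theta\mapsto J^*(\theta)$ is continuous in the supremum norm, then $J^\flat=J^*$.*

*(ii) Let there be a single state, let $f$ be symmetric, and let $m$ be continuous in $\theta$. Suppose that $J^*$ jumps at $\theta_0$, and that the fixed points of $T_{\theta_0}$ contain no interval. Then $J^\flat(\theta_0)\le J^*(\theta_0-)$, and $J^\flat<J^*$ on an interval to the right of $\theta_0$.*

**Proof.** (i) Fix $\theta$. For $h>0$, let $c(h)$ be the supremum of $(J^*(\theta-h)-J^\flat(\theta))^+$. If $c(h)\le h$, lemma 3.3 gives $c(h)\le\beta c(h)$. So for each $h$, either $c(h)=0$ or $c(h)>h$. Since $c$ is continuous and $c(M)=0$, it vanishes identically. Let $h\to0$.

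(ii) Take $J^*(\theta_0-)\le y<y'\le M$. For $\theta<\theta_0$ we have $\varphi(\theta,y')<y'$, because $y'>J^*(\theta)$. An action that is optimal at $(\theta_0,y)$ is allowed at $(\theta,y')$ when $\theta$ is near $\theta_0$. Letting $\theta\uparrow\theta_0$ and then $y'\downarrow y$, we obtain $\varphi(\theta_0,y)\le y$.

There is no interval of fixed points, so the area (4.2) is strictly decreasing on $[J^*(\theta_0-),M]$. The first claim follows from theorem 4.6. The second follows because $J^\flat$ is right continuous and $J^*$ is nondecreasing. ∎

### 4.3 Two counterexamples

Neither domination in theorem 4.2 nor reversibility in theorem 4.6 can simply be dropped. Let $M=1$ and $W=a\in\{0,1\}$. Action $0$ is always allowed, and action $1$ has floor $g(s)-\theta$. The state moves deterministically from $s$ to $s'$. The steps are symmetric, with distribution function $F$.

*The limit may not exist.* Let $S=\{0,1/2\}^{\mathbf N}$, let $s'$ be the shift of $s$, and let $g(s)=s_0$. Let $\varepsilon$ be uniform on $[-1/2,1/2]$. The numbers

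$$t(s)=-\tfrac12+\sum_{j\ge0}\sigma(1+\sigma)^{-j-1}s_j$$

solve $F((t(s)-t(s'))/\sigma)=g(s)-t(s)$. So the indicator of $\{\theta\ge t(s)\}$ is a fixed point, and therefore equals $J^\sigma$. If $s$ consists of alternating constant blocks whose lengths grow fast enough, $t(s)$ oscillates between $-1/2$ and $0$ as $\sigma\to0$.

*The limit may depend on the steps.* Let the state cycle through $0,1,2$, with $g=(0,0,1/2)$. Choose $z>0$ and $w$ such that $F(-z)=w$ and $F(2z)=w+1/2$. Let $\psi$ be the indicator of $\{\theta\ge-w+s\sigma z\}$.

At the threshold of state $s$, the continuation value is $g(s)+w$. Hence $\psi$ satisfies both hypotheses of lemma 3.5, with $c=2\sigma z$ and $\theta_1=+\infty$. So $J^\flat$ is the indicator of $\{\theta\ge-w\}$. Uniform steps give $w=1/3$, while the density $e^{-|z|}/2$ gives $w=(\sqrt5-1)/4$.

## 5 The common resource game

There are $n\ge2$ players, each with utility $E\sum_t\delta^tc_t^\alpha$, where $0<\alpha<1$. In each period they observe the output $k$, the fundamental $\theta$, and all past play. They then make simultaneous claims in $[0,k]$.

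If the claims add up to at most $k$, they are honoured. Otherwise each player receives the smaller of his claim and a common cap, chosen so that output is exhausted. What is left is multiplied by $R(\theta)>0$ and becomes the next output.

The function $R$ is continuous and nondecreasing. The steps of the fundamental are symmetric and satisfy (A.5). Define

$$b(\theta)\equiv\delta R(\theta)^\alpha,\qquad p\equiv\frac1{1-\alpha},\qquad N\equiv n^\alpha,\qquad r\equiv N/2,$$

and assume $\bar b\equiv\sup b<1$.

We measure payoffs in units of $(k/n)^\alpha$. It is a subgame perfect equilibrium for all players always to claim everything, and in these units it pays $1$. By Hölder's inequality,

$$\max_{a\in[0,1]}\big[a^\alpha+b(1-a)^\alpha y\big]=H(b,y)\equiv(1+b^py^p)^{1/p}.$$

So the first best average payoff without drift is $\bar v(\theta)\equiv(1-b(\theta)^p)^{-1/p}$.

Let $V^\sigma(\theta)$ be the supremum of the players' average payoff over all subgame perfect equilibria in Borel strategies. The strategies may be mixed and asymmetric.

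**Theorem 5.1** *In the game just described:*

1. *If $\bar v(\theta)\ge N+1$, then $V^0(\theta)=\bar v(\theta)$.*
2. *Let $\alpha>1/2$, and suppose that*

$$r>2,\qquad(r-2)^2>\frac{2r^{2-p}}{p(p-2)},\qquad\inf_\theta\bar v(\theta)<r.\tag{5.1}$$

   *Then $V^\sigma(\theta)\le2$ for every $\sigma>0$ and every $\theta$.*

3. *Let $\alpha\le1/2$. There is $b_0<1$, depending only on $n$ and $\alpha$, such that $\lim_{\sigma\to0}V^\sigma(\theta)=\bar v(\theta)$ whenever $b(\theta)>b_0$.*

Given $\alpha>1/2$ and $\inf b$, condition (5.1) holds for all large $n$. In the example of section 1.1, $p=3$ and $r=18^{1/3}$, and it holds as soon as $\inf b^3<17/18$.

We take $M=\max\{N+1,(1-\bar b)^{-1}\}$, which bounds every average payoff. The function $H(b,\cdot)$ maps $[0,M]$ into itself when $b\le\bar b$, and has Lipschitz constant $b$. The proof starts from an upper and a lower bound on equilibrium payoffs.

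**Lemma 5.2** *Fix an equilibrium, and let $V$ denote its average continuation payoff at a history with positive output. Suppose that $V\le J(\theta)$ at all such histories, and let $y=K_\sigma J(\theta)$. Then $V\le H(b(\theta),y)$; and if $y\le r$, then $V\le2$.*

**Proof.** Let $a$ be the fraction of output consumed, which may be random. The next step of the fundamental is independent of $a$. By the concavity of $c^\alpha$,

$$V\le E\big[a^\alpha+b(\theta)(1-a)^\alpha y\big]\le H(b(\theta),y).$$

A player who claims everything receives at least what would otherwise have been left, and his later utility is nonnegative. So $V\ge N\,E(1-a)^\alpha$. Substituting in the first inequality gives $V\le1+yV/N$, and the second claim follows. ∎

Now consider the following problem with a single state. One action, exhaustion, pays $1$ and is always allowed. The other actions are the fractions $a\in[0,1]$, with $W=a^\alpha+b(\theta)(1-a)^\alpha y$, and these are allowed when $W\ge N+1$. The problem satisfies (A.1) to (A.3). Its operator $\widetilde T_\theta y$ equals $H(b(\theta),y)$ if this is at least $N+1$, and $1$ otherwise. Let $\widetilde J^\sigma$ be its value.

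**Lemma 5.3** *$V^\sigma\ge\widetilde J^\sigma$ for every $\sigma\ge0$.*

**Proof.** Take an optimal plan. When it prescribes $a$, let each player claim $ak/n$. When it prescribes exhaustion, and after any deviation, let each claim everything. Deviations from claiming everything do not pay. Any other deviation yields at most $N$ at once and at most $b(\theta)\le1$ afterwards, while the plan yields at least $N+1$. ∎

**Proof of theorem 5.1.** By lemma 5.2 and induction, $V^\sigma$ is at most the value of the unconstrained problem with aggregator $H(b(\theta),y)$. This value is $\bar v$ when $\sigma=0$. By theorem 4.2 and (3.1), it tends to $\bar v$ as $\sigma\to0$. This gives the upper bounds in claims 1 and 3.

*Claim 1.* If $\bar v(\theta)\ge N+1$, then $\bar v(\theta)$ is a fixed point of $\widetilde T_\theta$. The claim follows from lemmata 2.7 and 5.3.

*Claim 2.* Fix $\sigma>0$, and choose $\theta_-$ with $\bar v(\theta_-)<r$. Let $\hat b$ be a continuous nondecreasing function, equal to $b(\theta_-)$ on $(-\infty,-1]$ and to $\bar b$ on $[0,\infty)$.

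For $\lambda>0$, the variable $z=\lambda(\theta-\theta_-)$ is a random walk with step size $\sigma'=\lambda\sigma$. Whatever the value of $\lambda$, we have $b(\theta)\le\hat b(z)$. So we may use lemma 5.2 with $\hat b(z)$ in place of $b(\theta)$, and with $\sigma'$ as small as we wish.

Let $\bar J^{\sigma'}$ be the value of the unconstrained problem with aggregator $H(\hat b(z),y)$. As above, every equilibrium has $V\le\bar J^{\sigma'}(z)$. As $\sigma'\to0$, $\bar J^{\sigma'}(-1)\to\bar v(\theta_-)<r$. By monotonicity, $K_{\sigma'}\bar J^{\sigma'}(z)\le r$ for all $z\le-2$, when $\sigma'$ is small. Lemma 5.2 then gives

$$V\le2\quad\text{whenever }z\le-2.\tag{5.2}$$

Choose $\kappa>0$ so small that the first two inequalities in (5.1) still hold for $r'\equiv r-3\kappa$. Consider a problem with two actions. The first pays $2$ and is always allowed. The second pays $H(\hat b(z),y)$ and has floor $r-\kappa(z+2)$. After a change of units, this problem satisfies (A.1) to (A.6). Let $J_j$ be its iterates from $M$, and $J^{\sigma'}$ its value.

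We claim that $V\le J_j(z)$ for every $j$. This holds for $j=0$; assume it for $j$. If $z\le-2$ or $K_{\sigma'}J_j(z)\le r$, then $V\le2\le J_{j+1}(z)$, by (5.2) or by lemma 5.2. Otherwise the second action is allowed, and

$$V\le H(\hat b(z),K_{\sigma'}J_j(z))\le J_{j+1}(z).$$

This proves the claim. For a given $\theta$ and small $\lambda$ we have $z\le1$, so $V^\sigma(\theta)\le J^{\sigma'}(1)$. Letting $\lambda\to0$ and using (3.1), we obtain $V^\sigma(\theta)\le J^\flat(1)$.

It remains to apply the area rule at $z=1$, where the floor is $r'$. For $y<r'$ we have $\varphi=2$, so the area is strictly decreasing on $[2,r']$. For $y\ge r'$,

$$\varphi-y\le(1+y^p)^{1/p}-y\le y^{1-p}/p.$$

Since $p>2$, every $v\ge r'$ satisfies

$$\Psi_1(v)-\Psi_1(2)\le-\frac{(r'-2)^2}2+\frac{(r')^{2-p}}{p(p-2)}<0.$$

By theorem 4.6, $J^\flat(1)\le2$.

*Claim 3.* Let $y_0=2(N+1)$ and $y_1=y_0+1$. As $b\uparrow1$, monotone convergence gives

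$$\int_{y_1}^\infty\big(H(b,y)-y\big)^+dy\ \uparrow\ \int_{y_1}^\infty\big((1+y^p)^{1/p}-y\big)\,dy.$$

The last integral is infinite, because $p\le2$. Choose $b_0\in[1/2,1)$ such that the first integral exceeds $y_1^2/2$ for all $b>b_0$.

Suppose $b(\bar\theta)>b_0$, and take $\theta_0<\bar\theta$ with $b(\theta_0)>b_0$. Consider a problem with two actions. The first pays $1$ and is always allowed. The second pays $H(b(\theta_0),y)$ and has floor $y_0+\kappa(\bar\theta-\theta)$, with $\kappa$ so large that the floor exceeds $M$ for $\theta\le\theta_0$.

Its operators satisfy $T_{\theta\wedge\bar\theta}\le\widetilde T_\theta$. Indeed, the second action is allowed at $\theta\wedge\bar\theta$ only if $\theta>\theta_0$ and $y\ge y_0$. In that case

$$H(b(\theta),y)\ge H(b(\theta_0),y)\ge y_0/2=N+1.$$

For $\theta$ just below $\bar\theta$, the floor lies in $[y_0,y_1]$. By the choice of $b_0$ we have $\bar v(\theta_0)>y_1$, so the fixed points of $T_\theta$ are $1$ and $\bar v(\theta_0)$. Moreover,

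$$\Psi_\theta(\bar v(\theta_0))-\Psi_\theta(1)\ge-\frac{y_1^2}2+\int_{y_1}^{\bar v(\theta_0)}\big(H(b(\theta_0),y)-y\big)\,dy>0.$$

By theorem 4.6, $J^\flat(\bar\theta-)=\bar v(\theta_0)$. Corollary 4.5 and lemma 5.3 give $\liminf_{\sigma\to0}V^\sigma(\bar\theta)\ge\bar v(\theta_0)$. Let $\theta_0\uparrow\bar\theta$. ∎

The square root in (2.3) explains the exponent. At the first best the effective discount factor is $b^p$, and the value is $(1-b^p)^{-1/p}$. Next to a threshold only a fraction of order $(1-b^p)^{1/2}$ of this value is available to deter defection. As $b\to1$, the product vanishes exactly when $p>2$.

## 6 Conclusions

In the bounded discounted problems studied here, multiple fixed points depend on the environment being exactly stationary. A random walk in a fundamental that relaxes the constraint restores a contraction, however small its steps. Iteration then converges from below as well as from above, with an explicit error bound.

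The same perturbation changes the answer. Finite horizon truncations with an optimistic terminal value lead to the largest fixed point, as [14] shows. Slow drift may lead to a smaller one. The smaller fixed points therefore have economic content: one of them can be, in the limit, the best that any incentive compatible plan achieves. In the common resource game, the gap is that between the first best and twice the payoff from immediate exhaustion.

We have identified the selected fixed point only for finite exogenous reversible states and symmetric steps. For a general controlled state with dominated transitions, theorems 3.2 and 4.2 approximate it to any accuracy in the metric $d$. The second example of section 4.3 shows that any formula for it must involve the distribution of the steps.
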